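# Gibbs Partitions Derived from Inhomogeneous Neutral to the Right Processes

Claude

*Autonomous unpublished manuscript*

A spatial neutral to the right (NTR) process generates an exchangeable partition probability function (EPPF), and every two-parameter Poisson–Dirichlet EPPF with $0\le\alpha<1$ and $\theta\ge0$ is known to arise in this way. We show that this range cannot be enlarged by letting the Lévy measure depend on time. No NTR process without fixed points of discontinuity generates the $(\alpha,\theta)$ EPPF with $-\alpha<\theta<0$. For each such pair there is a sample size at which all these processes stay a positive total variation distance away.

This follows from a rigidity theorem. Suppose that such a process generates a Gibbs EPPF of type $\alpha\in(0,1)$, and that the distribution function of its $\alpha$-diversity varies regularly at zero with index $1+\theta/\alpha$. If $-\alpha<\theta\le\alpha$ and $\theta\ne0$, then $\theta>0$ and the EPPF is Poisson–Dirichlet. No smoothness of the Lévy measure is assumed. The same conclusion holds for every $\theta>-\alpha$ under a tail condition on jumps close to one. For $\alpha=0$ we construct NTR processes whose Gibbs EPPF lies outside the two-parameter family.

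*AMS 2020 subject classifications.* Primary 60G09, 62G05; secondary 60G51, 62F15.

*Keywords and phrases.* Bayesian nonparametrics, Gibbs partitions, neutral to the right processes, Pitman–Yor process, regenerative compositions, species sampling models.

## 1 Introduction

The neutral to the right priors of Doksum (1974) build a survival function from independent proportional jumps. James (2003, 2006) attached marks to the jumps and computed the EPPF that describes the ties in a sample. This gave a class of NTR species sampling models, each a marginal of a conjugate prior. James (2003, Proposition 5.5) shows that the class contains the Poisson–Dirichlet model $PD(\alpha,\alpha)$. The published version, James (2006), obtains $PD(\alpha,\theta)$ for $0\le\alpha<1$ and $\theta\ge0$ from Lévy measures found by Gnedin and Pitman (2005a). This article asks how much further such representations can go.

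When the Lévy measure does not depend on time, these EPPFs are regenerative partition structures. Gnedin and Pitman (2005a, Theorem 8.1) prove that no other nondegenerate member of the two-parameter family is regenerative. In that setting the Lévy measure can be recovered from the probabilities that all observations coincide; see also Gnedin and Pitman (2005b) and Gnedin (2010, Section 4.1). Related characterizations, through prescribed orderings or deletion rules, are given by Griffiths and Spanò (2007) and Gnedin, Haulk and Pitman (2010).

The formula of James (2003, Proposition 5.1) also covers Lévy measures that depend on time, and there the recovery argument fails. Even the whole EPPF need not determine the process, since the Ewens formula comes both from the Dirichlet process and from a homogeneous compound Poisson process. Time dependence also produces new Gibbs EPPFs of type zero, as Section 6 shows. We prove that for positive type, under the conditions of Theorem 1, it produces none. In particular, we determine exactly which two-parameter EPPFs come from NTR processes without fixed discontinuities. To our knowledge this was previously known only in the homogeneous case.

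The article is organized as follows. Section 2 gives the background and the main result. Section 3 computes the posterior given that $n$ observations coincide, once from the Gibbs form and once from the NTR form. As $n\to\infty$, the comparison splits a mixed Poisson process into two conditionally independent parts. Section 4 shows that either the model is Poisson–Dirichlet with $\theta>0$, or one part is empty. Section 5 excludes the second possibility by conditioning on several large blocks. Three families of block sizes then give incompatible equations, with an obstruction involving the Riemann zeta value $\zeta(\alpha)$. Section 6 contains consequences and examples.

## 2 NTR and Gibbs models

### 2.1 NTR processes

Let $N$ be a Poisson random measure on $(0,1]\times(0,\infty)$ with mean $\rho(du|s)\Lambda_0(ds)$. Here $\int u\rho(du|s)=1$, and $\Lambda_0$ is the cumulative hazard of a continuous distribution, so there are no fixed points of discontinuity. The kernel $\rho$ is otherwise arbitrary and may charge $u=1$. An *NTR process* will always mean the random distribution with survival function
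$$S(t)=\prod_{(u,s)\in N,\ s\le t}(1-u).$$
Its *weights* are the positive values of $S(s-)u$, and they sum to one. The associated species sampling model has the same weights, so we omit the marks. A deterministic time change does not affect the weights, and we take $\Lambda_0(ds)=ds$. Put
$$\Phi_t(r)=\int_0^t\!\!\int\big(1-(1-u)^r\big)\rho(du|s)\,ds,\qquad \kappa_{m,r}(t)=\int u^m(1-u)^r\rho(du|t),$$
with $0^0=1$. The next statement is contained in James (2003, Theorem 2 and Lemma 5.1).

**Proposition 2.1** (James). *List the blocks of a partition in some order, with sizes $n_1,\dots,n_k$. Set $r_j=n_j+\dots+n_k$, $r_{k+1}=0$ and $t_0=0$. The probability that a sample has these blocks, with values in $dt_1,\dots,dt_k$ where $t_1<\dots<t_k$, is*
$$\prod_{j=1}^k\kappa_{n_j,r_{j+1}}(t_j)\,e^{-\Phi_{t_j}(r_j)+\Phi_{t_j}(r_{j+1})}\,dt_j.\tag{1}$$
*Given this sample, $N$ consists of a Poisson random measure and independent points $(J_j,t_j)$. The Poisson mean is $(1-u)^{r_j}\rho(du|s)ds$ on $(t_{j-1},t_j)$ and is unchanged after $t_k$. The law of $J_j$ is proportional to $u^{n_j}(1-u)^{r_{j+1}}\rho(du|t_j)$.*

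The EPPF $p(n_1,\dots,n_k)$ is obtained by integrating (1) and summing over the $k!$ orderings.

### 2.2 Gibbs models

Fix $0<\alpha<1$. Let $\sigma$ be the stable subordinator with $Ee^{-v\sigma_l}=e^{-lv^\alpha}$. Its Lévy density is $\tau(x)=\tau_1x^{-1-\alpha}$, where $\tau_1=\alpha/\Gamma(1-\alpha)$. We also write $\tau$ for the Lévy measure. Let $g_l$ be the density of $\sigma_l$, and put $\chi(l)=g_l(1)$. The *diversity* of a collection of positive numbers is
$$\lim_{\varepsilon\downarrow0}\ \#\{\text{points}>\varepsilon\}/\tau(\varepsilon,\infty).$$

An EPPF is *Gibbs of type $\alpha$* if it has the form $V_{n,k}\prod_j\Gamma(n_j-\alpha)$, where $n=\sum n_j$. We consider those with infinitely many weights summing to one. By Pitman (2003, Theorem 8) and Gnedin and Pitman (2006, Theorem 12), their weights $P=(P_i)$ are obtained as follows. Draw $L$ from a law $\eta$ on $(0,\infty)$. Given $L=l$, take the jumps of $\sigma$ on $[0,l]$ conditioned on $\sigma_l=1$. The diversity of $P$ is $L$.

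The Palm formula says that, given $L=l$, ordered $k$-tuples of distinct weights have intensity
$$l^k\prod_{i=1}^k\tau(x_i)\ g_l\Big(1-\sum_i x_i\Big)\Big/\chi(l),\tag{2}$$
and that the remaining weights are the jumps of $\sigma$ conditioned on $\sigma_l=1-\sum x_i$.

Throughout, $\theta>-\alpha$ and $\gamma=\theta/\alpha$. The model $PD(\alpha,\theta)$ corresponds to $\eta(dl)\propto l^{\gamma-1}\chi(l)\,dl$.

We use three facts about $\chi$. It is entire, with $\chi(l)\sim\tau_1l$ at zero, by the series for the stable density. In a sufficiently narrow sector about the positive axis,
$$|\chi(l)|\le C\min(|l|,|l|^{-1}).\tag{3}$$
For large $|l|$ this follows from $\chi(l)=(2\pi i)^{-1}\int_{\operatorname{Re}s=1}e^{s-ls^\alpha}ds$. Finally, scaling and the unimodality of stable densities give, for each $l_0>0$,
$$\sup_{x\le1}g_l(x)\le C(l_0)\chi(l),\qquad l\ge l_0.\tag{4}$$

### 2.3 The main result

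**THEOREM 1.** *Let $p$ be a Gibbs EPPF of type $\alpha\in(0,1)$ such that*
$$x\mapsto\eta(0,x]\ \text{ is regularly varying at }0\text{ with index }1+\theta/\alpha>0.\tag{5}$$
*Suppose that $p$ is generated by an NTR process without fixed discontinuities, and that at least one of the following holds:*

*(a) $\theta\le\alpha$ and $\theta\ne0$;*

*(b) there are $K>1$ and $x_0\in(0,1)$ such that $\rho((1-x/K,1]\,|s)\le\frac12\rho((1-x,1]\,|s)$ for all $s$ and all $0<x\le x_0$.*

*Then $\theta>0$ and $p$ is the $PD(\alpha,\theta)$ EPPF.*

REMARK 1. Condition (5) holds for $PD(\alpha,\theta)$, and for finite mixtures of models $PD(\alpha,\theta_i)$ with $\theta=\min\theta_i$. It places no restriction on $\eta$ away from zero. Case (a) places no restriction on $\rho$. Condition (b) holds for the extended beta kernels $\rho(du|s)\propto u^{a(s)-1}(1-u)^{c(s)-1}du$ when $a$ is bounded and $c$ is bounded away from zero.

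In Sections 3–5, $p$ satisfies (5) and is generated by an NTR process. We write $X_\nu$ for a Poisson process on $(0,\infty)$ with mean $\nu$.

## 3 Posterior analysis given few distinct values

### 3.1 The Gibbs description

Put $R(n)=(1+\gamma)n^\alpha\eta(0,n^{-\alpha}]$, which is regularly varying with index $-\theta$.

**Lemma 3.1.** *Fix $k$. Uniformly as $n=n_1+\dots+n_k\to\infty$,*
$$p(n_1,\dots,n_k)\sim\tau_1^{k-1}\Gamma(k+\gamma)\frac{R(n)}{\Gamma(n)}\prod_{j=1}^k\Gamma(n_j-\alpha).\tag{6}$$
*Given the partition, the unobserved weights multiplied by $n$ converge in law, jointly with their sum, to $X_{\ell e^{-x}\tau}$ and its sum, where $\ell$ is gamma$(k+\gamma)$. The observed weights divided by their sum are Dirichlet$(n_1-\alpha,\dots,n_k-\alpha)$.*

PROOF. Let $H(dl)=\tau_1l\,\eta(dl)/\chi(l)$, and let $G$ be a function of the unobserved weights. Integrating $\prod x_j^{n_j}$ against (2) gives the Dirichlet assertion. It also shows that the expectation of $G$ on the given partition is
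$$\frac{\tau_1^{k-1}\prod_j\Gamma(n_j-\alpha)}{\Gamma(n-k\alpha)}\int l^{k-1}E\Big[(1-\sigma_l)_+^{\,n-k\alpha-1}G(\text{jumps of $\sigma$ on }[0,l])\Big]H(dl).$$

Call the integral $U_{n,k}$ when $G=1$. The $\binom n{j-1}$ partitions with $j-1$ singletons and one other block have total probability at most one. Hence $U_{n,j}=O(n^{-(j-1)\alpha})$. The part of $U_{n,k}$ with $l>1$ is at most $U_{n,j}$ for every $j\ge k$, so it decays faster than every power of $n$.

On $l\le1$, substitute $l=\ell n^{-\alpha}$. The jumps multiplied by $n$ become those of $\sigma$ on $[0,\ell]$. The factor $(1-\sigma_\ell/n)_+^{n-k\alpha-1}$ tends uniformly to $e^{-\sigma_\ell}$ and is eventually bounded by $e^{-\sigma_\ell/2}$. By (5), the rescaled measure $H$, divided by $\eta(0,n^{-\alpha}]$, converges vaguely on $[0,\infty)$ to $(1+\gamma)\ell^\gamma d\ell$. Potter's bounds control large $\ell$. Weighting by $e^{-\sigma_\ell}$ changes the Poisson mean to $\ell e^{-x}\tau$ and contributes the factor $e^{-\ell}$. The remaining assertions follow. $\square$

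### 3.2 The NTR description

Let $\mathbb P_n$ be the conditional law given that $n$ observations coincide. Let $T$ be their common value and $J$ the jump at $T$. Put $z_n=n(1-J)$, and let $\nu_n$ be the image under $u\mapsto nu$ of
$$(1-u)^n\int_0^T\rho(du|s)\,ds.$$
Convergence of $\nu_n$ will mean weak convergence of the finite measures $(1\wedge x)\nu_n(dx)$ on $[0,\infty]$.

**Proposition 3.1.** *Under $\mathbb P_n$, the pairs $(\nu_n,z_n)$ are tight. Every subsequential limit $(\nu,z)$ has the following properties.*

*(i) The measure $\nu$ is carried by $(0,\infty)$ and takes its values in a totally ordered set of measures.*

*(ii) Given $(\nu,z)$, generate $X_\nu$ and an independent copy $P$ of the prior weights. Then $X_\nu\cup zP$ has the law of $X_{\ell e^{-x}\tau}$, where $\ell$ is gamma$(1+\gamma)$. Here $0P$ is empty.*

PROOF. Let $P^{(t)}$ be the weights formed from the points of $N$ after time $t$. The unobserved weights are $S(s-)u$ for $s<T$, together with $S(T-)(1-J)P^{(T)}$. Their sum is $1-S(T-)J$. By Lemma 3.1, both $z_n$ and $n(1-S(T-))$ are tight. So is $Y_n=\sum_{s<T}nu$, since $S(T-)\le e^{-Y_n/n}$. Proposition 2.1 gives
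$$\mathbb E_ne^{-vY_n}=\mathbb E_n\exp\Big(-\int(1-e^{-vx})\nu_n(dx)\Big).$$
The left side tends to one as $v\downarrow0$, uniformly in $n$. Thus $\|\nu_n\|=\int(1\wedge x)\nu_n(dx)$ is tight, and no limit has mass at infinity.

We next show that $T\to0$ in probability. Fix $t>0$. For some $\varepsilon>0$,
$$b=\int_0^t\rho([\varepsilon,1-\varepsilon]\,|s)\,ds>0.$$
Otherwise all jumps before $t$ would equal one, and with positive probability there would be only one weight. By (1),
$$\frac{p(m,n)}{p(n)}\ge\mathbb E_n\int_0^T\kappa_{m,n}(s)e^{-\Phi_s(n+m)+\Phi_s(n)}ds.$$
Multiply by $\binom{n+m}m$ and sum over $\varepsilon n/2\le m\le2n/\varepsilon$. By (6), the left side becomes $O(n^{-\alpha})$. By concentration of the negative binomial law, $\sum_m\binom{n+m}m u^m(1-u)^n\ge1/2$ over this range, for large $n$ and all $u\in[\varepsilon,1-\varepsilon]$. The right side is therefore at least
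$$(b/2)\,\mathbb E_n\big[e^{-2\|\nu_n\|/\varepsilon};\,T>t\big].$$
Hence $\mathbb P_n(T>t)\to0$.

Given $T$, the earlier points, $J$ and $P^{(T)}$ are independent. Also $P^{(t)}\to P$ as $t\downarrow0$, and $S(T-)\to1$ in probability. The rescaled unobserved weights therefore converge to $X_\nu\cup zP$. Their sum converges jointly to the sum of these points plus the limiting mass at zero. Lemma 3.1 shows that this mass vanishes and proves (ii).

Finally, $\nu_n$ increases with $T$, so two independent copies of it are comparable. Comparability is a closed relation. It therefore holds for two independent copies of $\nu$, and hence for any two points in the support of its law. $\square$

## 4 Factorizations of the limiting posterior

**Proposition 4.1.** *If $(\nu,z)$ satisfies (i) and (ii), then $\nu=c\,e^{-x}\tau$ almost surely, for a random $c\ge0$. Moreover, either $z=0$ almost surely, or $\theta>0$ and $P$ is $PD(\alpha,\theta)$.*

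The proof occupies this section.

### 4.1 Two changes of measure

The collections $X_\nu\cup zP$ and $zP$ have diversities $\ell$ and $z^\alpha L$. Thus $X_\nu$ has a diversity. By the zero–one law it is a function $c=c(\nu)$, which is nondecreasing in $\nu$, and $\ell=c+z^\alpha L$.

Let $f\ge0$ be continuous with compact support in $(0,\infty)$. By (ii), the variable $\prod_x(1+f(x))\exp(-\ell\int fe^{-x}d\tau)$ has mean one. Discarding the factors from $zP$ gives
$$E\exp\Big(\int f\,d\nu-(c+z^\alpha L)\int fe^{-x}d\tau\Big)\le1.$$
Applying this to arbitrarily large multiples of $f$ shows that the exponent is almost surely nonpositive. Since $L$ is independent of $(\nu,z)$ and has zero in its support, $\nu\le ce^{-x}\tau$ almost surely.

Now weight both sides of (ii) by the exponential of the sum of all points, and put $\xi=e^x\nu$. We obtain a $\sigma$-finite measure $Q$, equivalent to the law of $(\xi,z)$, such that
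$$\int EG(X_\xi\cup zP)\,Q(d\xi,dz)=\int_0^\infty\ell^\gamma EG(X_{\ell\tau})\,d\ell\tag{7}$$
for all $G\ge0$. After discarding a null set, the measures $\xi$ are totally ordered, $X_\xi$ has diversity $c$, and $\xi\le c\tau$. By (7), $Q\otimes\eta$ is finite on each set $\{c+z^\alpha l\le C\}$. Define the deficit
$$D(\xi)=(c\tau-\xi)(0,\infty)\in[0,\infty].$$

**Lemma 4.1.** *Let $\lambda>1$, and let $\varphi\ge0$ be continuous with compact support in $(0,\infty)$. Then*
$$\iint e^{-(\lambda-1)D(\xi)}\Big[1_{\{z=0\}}+1_{\{z>0\}}\frac{\chi(\lambda l)}{\chi(l)}\Big]\varphi(c+z^\alpha l)\,\eta(dl)\,dQ=\int\ell^\gamma\varphi(\ell)\,d\ell.\tag{8}$$
*The ratio $\chi(\lambda l)/\chi(l)$ is at most $C\lambda$ for all $l$, and at most $C(l_0)$ for $l\ge l_0$.*

PROOF. Apply (7) to
$$G=\varphi(\ell)\,\lambda^{\#\{x>\varepsilon\}}e^{-(\lambda-1)\ell\tau(\varepsilon,\infty)},$$
where $\ell$ denotes the diversity. The right side is that of (8). The process $X_\xi$ contributes $\exp\{-(\lambda-1)(c\tau-\xi)(\varepsilon,\infty)\}$.

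Given $z>0$ and $L=l$, expansion by (2) shows that $zP$ contributes $h(1)/\chi(l)$. Here $h$ is the density of $\sigma_l+Y$, and $Y$ is the sum of the jumps exceeding $\varepsilon/z$ of an independent copy of $\sigma$ on $[0,(\lambda-1)l]$. As $\varepsilon\downarrow0$,
$$h(1)=Eg_l(1-Y)\to\chi(\lambda l).$$

For dominated convergence it suffices to prove $h(1)\le C_\lambda\chi(l)$. For $l\ge1$ this is (4). For $l\le1$, the Lévy density of $\sigma_l+Y$ is at most $\lambda l\tau$, so
$$xh(x)\le\lambda l\int_0^xy\tau(y)h(x-y)\,dy.$$
Splitting the integral at $y=b/2$ gives $\sup_{x\ge b}h\le C_b\lambda l\,(1+\sup_{x\ge b/2}h)$. Since $\sup h\le Cl^{-1/\alpha}$, finitely many iterations give $h(1)\le C_\lambda l$. This proves (8).

The bound for $l\ge l_0$ follows from (4) in the same way. For $l\le1$, use (3) and $\chi(l)\sim\tau_1l$. $\square$

### 4.2 The deficit vanishes

Suppose that some $\xi_0$ in our totally ordered set, with diversity $c_0$, satisfies $(c_0\tau-\xi_0)(\varepsilon,\infty)=\delta>0$. Put
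$$d=\frac{\delta}{2\tau(\varepsilon,\infty)},\qquad c_1=c_0-d>0.$$
If $c_1<c<c_0$, then $\xi\le\xi_0$, and hence $D(\xi)\ge\delta/2$.

Take $\varphi$ supported in $I=(c_0-d/2,c_0)$, and let $\lambda\to\infty$ in (8). The part with $c>c_1$ is $O(\lambda e^{-\lambda\delta/2})$. For the part with $c\le c_1$, put $w=z^\alpha$. Only $wl\in[d/2,c_0]$ contributes. For any fixed $w_0$, the part with $w\le w_0$ therefore tends to zero, by (3), Lemma 4.1 and dominated convergence.

To treat large $w$, note that (2) gives
$$\Pr(\max_iP_i>1/2\mid L=l)\ge\tau_1l\Pr(\sigma_l<1/2)/\chi(l)\longrightarrow1\qquad(l\downarrow0).$$
Suppose that $c\le c_1$, $W<w\le2W$, $L\le1/W$ and $\max P_i>1/2$. Then $X_\xi\cup zP$ has diversity at most $c_1+2$ and a point exceeding $W^{1/\alpha}/2$. The right side of (7) gives this event mass $O(1/W)$. Consequently, for a sufficiently large $w_0$,
$$W\eta(0,1/W]\ Q(c\le c_1,\ W<w\le2W)\le C,\qquad W\ge w_0.\tag{9}$$

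Restrict the measure $e^{-(\lambda-1)D}w\eta(0,1/w]\,dQ$ to $\{c\le c_1,\ w>w_0\}$, and let $m_\lambda$ be its image in the coordinates $(c,v)=(c,w/\lambda)$. By (9),
$$m_\lambda([0,c_1]\times[v,2v])\le C\qquad\text{for all }v,\lambda.\tag{10}$$
The remaining part of (8) is $\int A_{\lambda v}(c,v)\,m_\lambda(dc,dv)$, where
$$A_w(c,v)=\int\frac{\chi(wl/v)\,\varphi(c+wl)}{w\chi(l)}\,\frac{\eta(dl)}{\eta(0,1/w]}.$$
By (3) and (5), $A_w(c,v)\le C\min(v,1/v)$ for $w>w_0$. Moreover, locally uniformly in $(c,v)$,
$$A_w(c,v)\longrightarrow\frac{1+\gamma}{\tau_1}\int_0^\infty x^{\gamma-1}\chi(x/v)\varphi(c+x)\,dx\qquad(w\to\infty).$$

Let $m$ be a vague subsequential limit of $m_\lambda$ on $[0,c_1]\times(0,\infty)$. The bounds above permit passage to the limit, and $m$ also satisfies a bound of the form (10). Since $\varphi$ was arbitrary,
$$\ell^\gamma=\frac{1+\gamma}{\tau_1}\int(\ell-c)^{\gamma-1}\chi\Big(\frac{\ell-c}v\Big)m(dc,dv),\qquad\ell\in I.$$
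By (3) and (10), the right side is analytic in a sector with vertex $c_1$. The identity therefore holds for all $\ell>c_1$. The same bounds make its right side $O(\ell^{\gamma-1})$ as $\ell\to\infty$, a contradiction. Thus $\xi=c\tau$.

### 4.3 Identification of the weights

Let $B(dz)$ be the $z$-marginal of $e^{-c}Q$ on $\{z>0\}$. By (7), $\int Ee^{-z^\alpha L}B(dz)<\infty$, so $B$ is finite on bounded sets. Let $M(dt,dz)$ be the image, under $t=z^\alpha l$, of
$$z\,e^{-z^\alpha l}\,B(dz)\,\eta(dl)/\chi(l).$$

For $f_1,\dots,f_k\in C_c^\infty(0,\infty)$ and $\lambda>0$, apply (7) to
$$G=e^{-\ell}\,e^{\ell\lambda^\alpha-\lambda y}\sum_{x_1,\dots,x_k\ \mathrm{distinct}}\ \prod_{i=1}^k\frac{f_i(x_i)e^{\lambda x_i}}{\tau(x_i)},$$
where $y$ is the sum of all points. The right side is $\Gamma(k+1+\gamma)\prod_i\int f_i$. Replacing each $f_i$ by $|f_i|$ shows absolute convergence. On the left, each $x_i$ chosen from $X_{c\tau}$ contributes a factor $c\int f_i$. By (2), the term in which all $x_i$ come from $zP$ is
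$$\int t^k\,E(f_1*\dots*f_k)(z-\sigma_t^\lambda)\,M(dt,dz),\tag{11}$$
where $\sigma^\lambda$ is the subordinator with Lévy measure $e^{-\lambda x}\tau$.

First take $k=1$ and $f_1=f\ge0$, and replace $e^{-\ell}$ by $e^{-\ell/2}\ge e^{-c-t}e^{t/2}$. Since $\sigma_t^\lambda\to0$ in probability as $\lambda\to\infty$, Fatou's lemma gives
$$\int te^{t/2}f(z)\,M(dt,dz)\le C\int f.\tag{12}$$

Next take $f_i=\psi_i'$ with $\psi_i\in C_c^\infty(0,\infty)$. All other terms vanish, so (11) is zero. For large $\lambda$, its integrand is bounded in absolute value by $Ct^ke^{-z}Ee^{\sigma_t^\lambda}\le Ct^ke^{t/4-z}$. This is integrable by (12), and hence
$$\int t^k(\psi_1*\dots*\psi_k)^{(k)}(z)\,M(dt,dz)=0.$$
Let $\psi_2,\dots,\psi_k$ approach the unit mass at zero. It follows that the $z$-marginal of $t^kM$ has a polynomial density on $(0,\infty)$. By (12) that density is bounded, and hence constant.

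This holds for every $k\ge1$. The exponential moment in (12) makes the moment problem determinate, so $M(dt,dz)=M_0(dt)\,dz$ for some measure $M_0$.

Suppose that $B\ne0$. Then $B$ has a density $b$. For almost every $z$, the image of $zb(z)\eta(dl)/\chi(l)$ under $l\mapsto z^\alpha l$ is the same nonzero measure $e^tM_0(dt)$. By continuity, all dilations of $\eta/\chi$ are proportional to one another. The proportionality factor is continuous and multiplicative, hence a power. Therefore $\eta(dl)/\chi(l)=Cl^{\gamma'-1}dl$, and (5) gives $\gamma'=\gamma$.

Thus $P$ is $PD(\alpha,\theta)$ and $b(z)=Cz^{\theta-1}$. Since $B(0,1]<\infty$, we have $\theta>0$. If instead $B=0$, then $z=0$ almost surely. This proves Proposition 4.1. $\square$

## 5 EPPF formulae for several large blocks

Until the proof of Theorem 1, assume that $z=0$ for every limit in Proposition 3.1. Along the full sequence, $z_n\to0$ and $\nu_n\Rightarrow ce^{-x}\tau$, where $c$ is gamma$(1+\gamma)$.

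### 5.1 The limiting equations

Define the continuous nondecreasing clock
$$C_n(t)=\frac{\Phi_t(2n)-\Phi_t(n)}{2^\alpha-1}.$$
For $\lambda\ge1$,
$$\Phi_T(\lambda n)-\Phi_T(n)=\int\big(1-(1-x/n)^{(\lambda-1)n}\big)\nu_n(dx).$$
Hence $C_n(T)$ converges in law to gamma$(1+\gamma)$, and this expression equals $(\lambda^\alpha-1)C_n(T)+o_P(1)$. The gamma law charges every interval, and both functions of $T$ are deterministic and monotone. Therefore, for every $K$,
$$\sup_{t:\,C_n(t)\le K}\big|\Phi_t(\lambda n)-\Phi_t(n)-(\lambda^\alpha-1)C_n(t)\big|\to0.\tag{13}$$
In particular, for a positive integer $r$, we have $C_{rn}=r^\alpha C_n+o(1)$ on these sets. Under $\mathbb P_{rn}$, the variable $r^\alpha C_n(T)$ is asymptotically gamma$(1+\gamma)$.

For integers $r>r'\ge1$, let $W_n^{r,r'}$ be the image under $C_n$ of
$$\frac{\Gamma(nr)R(nr')}{\tau_1\Gamma(n(r-r')-\alpha)\,\Gamma(nr')R(nr)}\ \kappa_{n(r-r'),\,nr'}(t)\,dt.$$
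This measure has no atoms, because $\rho((0,1)|t)=0$ almost everywhere on any interval where $C_n$ is constant.

Fix positive integers $m_1,\dots,m_k$. Each of their $k!$ orderings has tail sums $r_1>\dots>r_k$, which we call its *levels*. With $c_0=0$, put
$$\mathcal L=\sum_{j=1}^kr_j^\alpha(c_j-c_{j-1}).$$

**Lemma 5.1.** *Each sequence $W_n^{r,r'}$ is bounded on compact sets. Suppose that, along a subsequence, all the measures $W_n^{r_j,r_{j+1}}$ converge vaguely on $[0,\infty)$ to limits $W^{r_j,r_{j+1}}$. Suppose also that in each ordering at most one limit is not a multiple of Lebesgue measure. Then, for all $\lambda>0$,*
$$\sum_{\mathrm{orderings}}r_k^{\alpha+\theta}\int_{0\le c_1<\dots<c_k}e^{-\lambda\mathcal L}\,c_k^\gamma\prod_{j<k}W^{r_j,r_{j+1}}(dc_j)\,dc_k=\frac{\Gamma(k+\gamma)}{\lambda^{k+\gamma}}.\tag{14}$$

PROOF. Condition on a partition with block sizes $nm_1,\dots,nm_k$, and put $c_j=C_n(t_j)$. By (1), (6) and (13), the joint posterior law of the ordering and $(c_j)$ is, uniformly on $c_1<\dots<c_k\le K$,
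$$(1+o(1))\frac{\Gamma(1+\gamma)}{\Gamma(k+\gamma)}\prod_{j<k}\Big[e^{-(r_j^\alpha-r_{j+1}^\alpha)c_j}W_n^{r_j,r_{j+1}}(dc_j)\Big]\,\mathbb P_{nr_k}(C_n(T)\in dc_k).\tag{15}$$
Its mass is at most one. Taking $k=2$ and $c_1\le K-1<c_2\le K$ proves the first assertion.

Let $\Delta$ be the total unobserved weight. By Lemma 3.1,
$$Ee^{-vnr_1\Delta}\to(1+v)^{-\alpha(k+\gamma)},$$
and $S(s)=r_j/r_1+o_P(1)$ uniformly on $(t_{j-1},t_j)$. Consequently
$$nr_1\Delta=(1+o_P(1))Y+nr_1S(t_k),\qquad Y=-\sum_jnr_j\sum_{t_{j-1}<s<t_j}\log(1-u).$$
In particular, $Y$ is tight. Given the ordering and the times, Proposition 2.1 shows that $Y$ has Laplace exponent
$$A(v)=\sum_j\Big[\Phi_t((1+v)nr_j)-\Phi_t(nr_j)\Big]_{t=t_{j-1}}^{t=t_j}.$$
By concavity, $A(1)\le A(v)/v$ for $0<v\le1$, so tightness of $Y$ implies tightness of $A(1)$. Each increment $C_{nr_j}(t_j)-C_{nr_j}(t_{j-1})$ is thus tight. By (13) and induction on $j$, each $c_j$ is tight.

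On $\{c_k\le K\}$, for each ordering, the law of $(t_k,J_k)$ is bounded by a constant times the law of $(T,J)$ under $\mathbb P_{nr_k}$. This follows from the factorization behind (15) and the first assertion. Hence $nS(t_k)\le n(1-J_k)\to0$ in probability.

By (13), $A(v)=((1+v)^\alpha-1)\mathcal L+o_P(1)$. Comparing Laplace transforms shows that $\mathcal L$ is asymptotically gamma$(k+\gamma)$. The limiting product measures in (15) do not charge the diagonals. Together with tightness, this gives weak convergence of the posterior laws. Integrating $e^{-(\lambda-1)\mathcal L}$ against the limit yields (14). $\square$

### 5.2 Three families of block sizes

Let $E_1,E_2,\dots$ be independent standard exponential variables. From here on, assume (a), that is, $-1<\gamma\le1$ and $\gamma\ne0$.

**Lemma 5.2.** *Let $V$ be a nonempty finite sum of positive multiples of the $E_j$, and put $q(x)=e^{-x}E(x+V)^\gamma$. Let $W$ be a positive measure on $[0,\infty)$. If $\lambda\int q(\lambda c)W(dc)$ is a finite constant for $\lambda>0$, then $W$ is a multiple of Lebesgue measure.*

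PROOF. Since $q$ is positive and continuous on $[0,\infty)$, we have $W[0,x]\le Cx$. Thus $W(dc)/c$ is translation bounded in the coordinate $\log c$. After subtracting a multiple of $dc/c$, it annihilates every translate of the integrable kernel $xq(x)$.

Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no zero (Rudin, 1991, Chapter 9). We apply it after smoothing the measure. It remains to check that $I(s)=\int_0^\infty x^{s-1}q(x)\,dx$ is nonzero for $s=1+iy$. Put $\psi(v)=Ee^{-vV}$.

If $\gamma=1$, then $I(s)=\Gamma(s)(s+EV)\ne0$. If $0<\gamma<1$, then
$$\frac{I(s)}{\Gamma(s)}=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty\big(1-(1+v)^{-s}\psi(v)\big)v^{-1-\gamma}dv,$$
which has positive real part. If $-1<\gamma<0$, then, with $v=e^w-1$,
$$\frac{I(s)}{\Gamma(s)}=\frac1{\Gamma(-\gamma)}\int_0^\infty e^{-iyw}\psi(v)v^{-1-\gamma}dw.$$
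The function $\psi(v)v^{-1-\gamma}$ is positive, integrable and strictly decreasing in $w$. Its integral is positive, and its sine transform is nonzero for $y\ne0$. $\square$

Write
$$\mu(r_1,\dots,r_k)=E\Big(\sum_jr_j^{-\alpha}E_j\Big)^\gamma,\qquad\mu_k=\mu(k,k-1,\dots,1).$$

**Proposition 5.1.** *There are constants $a_k,b_k$, $k\ge2$, such that*
$$k!\,a_2\cdots a_k\,\mu_k=\Gamma(k+\gamma),\tag{16}$$
$$a_k(k-1)^\theta\mu(k,k-1)+b_k\mu(k,1)=\Gamma(2+\gamma),\tag{17}$$
*and, for even $k\ge4$,*
$$2\big[b_{k/2}a_2\,\mu(k,2,1)+a_kb_{k-1}\,\mu(k,k-1,1)+a_ka_{k-1}(k-2)^\theta\mu(k,k-1,k-2)\big]=\Gamma(3+\gamma).\tag{18}$$

PROOF. If $W^{r_j,r_{j+1}}=v_jr_j^\alpha\,dc$ for every $j<k$, the ordering contributes
$$\lambda^{-k-\gamma}\,v_1\cdots v_{k-1}\,r_k^\theta\,\mu(r_1,\dots,r_k)$$
to (14). If only the first measure is unknown, the contribution is a constant times
$$\lambda^{1-k-\gamma}\int q(\lambda r_1^\alpha c)\,W^{r_1,r_2}(dc),$$
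where $q$ is as in Lemma 5.2 with $V=\sum_{j\ge2}(r_1/r_j)^\alpha E_j$.

Apply this inductively to the sizes $(1,\dots,1)$. Lemma 5.2 shows that every subsequential limit of $W_n^{k,k-1}$ is $a_kk^\alpha dc$, with $a_k>0$ determined by (16). The full sequence therefore converges.

Put $b_2=a_2$. For $k\ge3$, the sizes $(k-1,1)$ have one known ordering and one with unknown measure $W^{k,1}$. The same argument gives $W_n^{k,1}\to b_kk^\alpha dc$, and (17).

For even $k\ge4$, the measures $W_n^{k,2}$ and $W_{2n}^{k/2,1}$ are images of the same measure under $C_n$ and $C_{2n}$. Hence $W_n^{k,2}\to b_{k/2}k^\alpha dc$. The sizes $(k-2,1,1)$ now involve no unknown measure, and they give (18). $\square$

### 5.3 The equations have no solution

**Lemma 5.3.** *If $-1<\gamma\le1$ and $\gamma\ne0$, then (16)–(18) are inconsistent.*

PROOF. Put $\beta=\alpha+\theta$ and $e_k=k^{\alpha-1}+k^{-\alpha}+k^{-\beta}$. Let $T_k=\sum_{j\le k}j^{-\alpha}E_j$. Its mean and variance satisfy
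$$s_k=ET_k=\frac{k^{1-\alpha}}{1-\alpha}+\zeta(\alpha)+o(1),\qquad\operatorname{Var}T_k=o(s_k).$$
Comparison of the sum $s_k$ with an integral, using convexity for the lower bound, gives
$$\frac12-\frac1{1-\alpha}\le\zeta(\alpha)<0.\tag{19}$$

For fixed $b\in(-2,1]$, we have $ET_k^b=s_k^b(1+o(1/s_k))$. To see this, use a second-order Taylor expansion on $\{T_k\ge s_k/2\}$. The complement has probability at most $e^{s_k/2}2^{-s_k}$. Its contribution is negligible by Cauchy–Schwarz, since $ET_k^{2b}\le ET_5^{2b}<\infty$ when $b<0$ and $k\ge5$.

Integration by parts in $E_k$ gives $\mu_k-\mu_{k-1}=\gamma k^{-\alpha}ET_k^{\gamma-1}$. Thus (16) implies
$$a_k=\frac{k-1+\gamma}k\Big(1-\frac{\gamma k^{-\alpha}}{s_k+o(1)}\Big)=1-\frac{1-\theta}k+Bk^{\alpha-2}+o(k^{\alpha-2}),$$
where
$$B=\gamma(1-\alpha)^2\zeta(\alpha)\ne0.$$

Separating a sum of exponentials from its independent Dirichlet proportions gives
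$$(k-1)^\theta\mu(k,k-1)=\Gamma(2+\gamma)\Big(1-\frac\theta{2k}+O(k^{-2})\Big),$$
$$2(k-2)^\theta\mu(k,k-1,k-2)=\Gamma(3+\gamma)\Big(1-\frac\theta k+O(k^{-2})\Big).$$
Set $q_k=b_k\mu(k,1)/\Gamma(2+\gamma)$ and $A=1-\theta/2>0$. Equation (17) becomes
$$q_k=k^{-1}\big(A-Bk^{\alpha-1}+o(e_k)\big).\tag{20}$$

By partial fractions for the density of a sum of exponentials, $\mu(r_1,\dots,r_j)/\Gamma(1+\gamma)$ is the divided difference of $x^{j-1+\gamma}$ at $r_1^{-\alpha},\dots,r_j^{-\alpha}$. With $\omega=(1-2^{-\theta})/(1-2^{-\beta})$, this gives
$$\begin{aligned}
\mu(k,1)&=\Gamma(1+\gamma)\big(1+k^{-\alpha}-k^{-\beta}+o(e_k)\big),\\
\mu(k,k-1,1)&=\Gamma(1+\gamma)\big(1+2k^{-\alpha}-(2+\gamma)k^{-\beta}+o(e_k)\big),\\
\mu(k,2,1)&=\mu_2\big(1+\omega k^{-\alpha}+o(e_k)\big).
\end{aligned}$$

Divide (18) by $\Gamma(3+\gamma)$. Up to errors $o(e_k/k)$, its three terms are
$$\frac{1+\gamma}{2+\gamma}\,q_{k/2}\big(1+(\omega-2^\alpha)k^{-\alpha}+2^\beta k^{-\beta}\big),\qquad
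\frac{2q_k}{2+\gamma}\big(1+k^{-\alpha}-(1+\gamma)k^{-\beta}\big),\qquad 1-2q_k.$$
They must sum to one. Substituting (20) yields
$$-B(2^{1-\alpha}-1)k^{\alpha-1}+A\,\delta\,k^{-\alpha}+A(2^\beta-1)k^{-\beta}=o(e_k),\tag{21}$$
where $\delta=\omega-2^\alpha+1/(1+\gamma)$.

Suppose that $\gamma<0$. The middle term is negligible, so (21) requires $\beta=1-\alpha$ and $A=B$. But $A>1$, whereas $B<1$ by (19).

Suppose that $0<\gamma\le1$. Now the last term is negligible. Also
$$\omega=\frac{\gamma\int_{2^{-\alpha}}^1x^{\gamma-1}dx}{(1+\gamma)\int_{2^{-\alpha}}^1x^\gamma dx}<\frac{\gamma2^\alpha}{1+\gamma},\qquad\text{so}\qquad\delta<-\frac{2^\alpha-1}{1+\gamma}.$$
Thus (21) requires $\alpha=1/2$ and $|B|(\sqrt2-1)=A|\delta|$. At $\alpha=1/2$, (19) gives $|B|\le3/8$. On the other hand, $A\ge3/4$ and $|\delta|>(\sqrt2-1)/2$. The required equality is impossible. $\square$

PROOF OF THEOREM 1. Suppose that the conclusion fails. By Propositions 3.1 and 4.1, every limit has $z=0$, so $z_n\to0$ in probability.

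Under (a), Proposition 5.1 contradicts Lemma 5.3.

Under (b), for large $n$ and all $s$,
$$\rho\big((1-1/(Kn),1]\,\big|s\big)\le\rho\big((1-1/n,\,1-1/(Kn)]\,\big|s\big).$$
Given $T$, the law of $J$ is proportional to $u^n\rho(du|T)$, and $u^n\ge1/4$ on these intervals. Hence $\mathbb P_n(z_n<1/K)\le4\,\mathbb P_n(z_n\ge1/K)$, which is again a contradiction. $\square$

## 6 Consequences for NTR species sampling models

### 6.1 The two-parameter family

**Corollary 6.1.** *Consider $PD(\alpha,\theta)$ with either $0\le\alpha<1$ and $\theta>-\alpha$, or $\alpha<0$ and $\theta=m|\alpha|$ for an integer $m\ge2$. Its EPPF is generated by an NTR process without fixed discontinuities if and only if $\alpha\ge0$ and $\theta\ge0$.*

PROOF. Sufficiency is due to Gnedin and Pitman (2005a, Section 8). One takes the homogeneous measure with $\rho[u,1]\propto u^{-\alpha}(1-u)^\theta$, which has an atom at one when $\theta=0$. Theorem 1(a) excludes $-\alpha<\theta<0$.

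For $\alpha<0$ there are exactly $m$ weights. An NTR process has finitely many weights only if it has a jump of size one. Given the first time of such a jump, the number of earlier jumps is Poisson or infinite. It cannot equal $m-1\ge1$ almost surely. $\square$

The excluded models of positive type cannot be approximated either.

**Corollary 6.2.** *Let $p$ be Gibbs of type $\alpha\in(0,1)$ and satisfy (5) and (a). Suppose that it is not $PD(\alpha,\theta)$ with $\theta>0$. Then there are $n$ and $\varepsilon>0$ such that, for every NTR process without fixed discontinuities, the partition of a sample of size $n$ is at total variation distance at least $\varepsilon$ from that governed by $p$.*

PROOF. Otherwise there are kernels $\rho_i$ whose EPPFs converge pointwise to $p$. The measures $u\rho_i(du|s)\,ds$ on $[0,1]\times[0,\infty)$ have Lebesgue time marginal. Along a subsequence they converge vaguely to $\Lambda(du|s)\,ds$, for a probability kernel $\Lambda$.

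With respect to these measures, $\Phi$ and $\kappa$ have the continuous integrands $(1-(1-u)^r)/u$ and $u^{m-1}(1-u)^r$. Thus $\Phi$ converges locally uniformly in time, and $\kappa\le1$ converges weak-$*$ in $L^\infty$. The product of the exponential factors in (1) is at most $e^{-t_k}$. The EPPF formula therefore passes to the limit.

The same argument applies to the one-block formula for $E\sum_jP_j^r$ with real $r>1$. This is a moment of a size-biased weight, whose law converges because its integer moments do. Hence, under $p$,
$$E\sum_jP_j^r=\int_0^\infty e^{-\Phi_t(r)}\int u^{r-1}\Lambda(du|t)\,dt.$$
Letting $r\downarrow1$ gives $1=\int_0^\infty e^{-t}\Lambda((0,1]\,|t)\,dt$. So $\Lambda(\cdot|t)$ has no mass at zero for almost every $t$. The kernel $u^{-1}\Lambda(du|t)$ then defines an NTR process with EPPF $p$, contrary to Theorem 1. $\square$

REMARK 2. One fixed discontinuity is enough to obtain every $\theta>-\alpha$. Begin with a beta$(1-\alpha,\theta+\alpha)$ jump at a fixed time, and follow it by the homogeneous process for $PD(\alpha,\theta+\alpha)$. The stick-breaking representation (Pitman and Yor, 1997) shows that the weights are $PD(\alpha,\theta)$. For $-\alpha<\theta<0$, the least possible number of fixed discontinuities is therefore exactly one.

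### 6.2 An example of type zero

**Proposition 6.1.** *For $\theta>0$ and $0<w<1$, the mixture $(1-w)PD(0,\theta)+w\,PD(0,\theta+1)$ is generated by an NTR process without fixed discontinuities.*

PROOF. Start with the Dirichlet process whose parameter is Lebesgue measure on $(0,\theta+1)$. Its Poisson mean is $u^{-1}(1-u)^{\theta-s}du\,ds$. At time $\theta$, insert an extra unit interval on which the only jumps have size one and occur at rate $-\log w$.

With probability $w$ there is no such jump, and the weights are $PD(0,\theta+1)$. Otherwise they consist of $V=S(\theta)$, which is beta$(1,\theta)$, and $1-V$ times independent $PD(0,\theta)$ weights. By stick-breaking, this collection is $PD(0,\theta)$. $\square$

The mixture is Gibbs of type zero. It lies outside the two-parameter family, because its number of blocks divided by $\log n$ has a nondegenerate limit. The relation between $\theta$ and $\theta+1$ used here is an instance of the fragmentation identity of Dong, Goldschmidt and Martin (2006).

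REMARK 3. Theorem 1 does not classify all Gibbs models. Without (b), it leaves open whether (5) with $\theta=0$ or $\theta>\alpha$ admits NTR examples other than Poisson–Dirichlet. It also does not cover laws $\eta$ that fail (5), such as those of normalized generalized gamma processes. These restrictions do not affect Corollary 6.1.
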